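\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,mathtools}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\step}[1]{\smallskip\noindent{\bf #1}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}

\title{\LARGE \bf CLF-CBF Quadratic Programs Can Introduce Attractors
Approximating Any Flow on a Closed Manifold, Even for Linear Systems with
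One Spherical Obstacle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
A quadratic program (QP) that combines a control Lyapunov function (CLF)
with a control barrier function (CBF) can create asymptotically stable
equilibria on the surface of an obstacle. We extend this result from
equilibria to arbitrary smooth flows on closed connected manifolds. Given
such a flow and any gains of the QP with a linear CLF decay rate, we
construct a stable, fully actuated linear plant of sufficiently high
dimension, a quadratic CLF and one spherical obstacle. The closed loop has
an asymptotically stable invariant manifold on the sphere whose dynamics
approximate the given flow to any prescribed accuracy, after a constant
rescaling of time. All undesirable equilibria off this manifold are
unstable, and these properties survive small changes of the data. Hence one
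ball can create any number of stable equilibria, or a chaotic attractor
with no stable undesirable equilibrium at all. With an ellipsoidal obstacle
we obtain stable limit cycles in dimension three and Lorenz attractors in
dimension four, the least possible dimensions for attractors lying on the
obstacle. The Lyapunov shaping controller, designed to remove boundary
equilibria, is trapped near such a cycle for a range of its parameters.
\end{abstract}

\section{INTRODUCTION}

Control barrier functions (CBFs) express the invariance of a safe set as an
affine constraint on the input, as control Lyapunov functions (CLFs) do for
stabilization \cite{Ames2019}. The quadratic program (QP) of
\cite{Ames2014} enforces the first constraint exactly and the second up to
a penalized relaxation. The closely related safety filter keeps only the
CBF constraint and modifies a nominal input as little as possible. Both
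controllers guarantee safety, but neither guarantees that the goal is
reached.

Reis, Aguiar and Tabuada \cite{Reis2021} showed that the QP creates
equilibria on the boundary of the safe set, and that these can be
asymptotically stable already for an integrator, a quadratic CLF and a
circular obstacle. They also proposed to remove them by rotating the CLF.
The equilibria were then characterized further in \cite{Tan2024}, and their
stability was analyzed for control-affine plants in
\cite{Reis2024,Chen2024}. In \cite{Reis2024} a CLF is called {\it
compatible} if its minimum is the only stable equilibrium, and almost
global convergence is inferred on the proviso that there are no attractors
of other kinds. Less is known about such attractors, and the closest
results concern safety filters. Mestres et al.\ \cite{Mestres2025} classify
the equilibria of planar linear systems with an elliptical obstacle, and
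exhibit a periodic orbit in dimension three. Affine CBFs lead to
piecewise-affine closed loops \cite{Mousavi2026}. For these, Kiss et al.\
\cite{Kiss2026} give three-state examples with a stable limit cycle and,
for an unstable nominal loop, with chaos.

This paper makes three contributions. First, we keep the ingredients of the
example in \cite{Reis2021} (identity input matrix, diagonal quadratic CLF,
one round obstacle) and add only a stable linear drift. We prove that, in
sufficiently high dimension, the stable equilibrium can be replaced by an
approximate copy of {\it any} smooth flow on a closed connected manifold,
while every other undesirable equilibrium is unstable
(Theorem~\ref{theorem1}). In particular, the proviso in \cite{Reis2024}
cannot be dropped. Secondly, for ellipsoidal obstacles, we realize such
flows with the safety filter as well, and we find the least dimensions in
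which stable limit cycles and Lorenz attractors occur on the boundary
(Theorem~\ref{theorem2}). In all these results the loop without the
obstacle is globally asymptotically stable. Finally, we show that the
shaping controller of \cite{Reis2021} can be trapped from an open set of
initial states, for a range of its parameters (Theorem~\ref{theorem3}).

Realizing prescribed vector fields on invariant manifolds is a strategy
known from parabolic equations and networks
\cite{Polacik1991,Vakulenko2012}. We also borrow the derivative embedding
of Takens \cite{Takens1981}, stabilization by weighted Gramians
\cite{Cheng1979,Komornik1997}, and Carleman bilinearization
\cite{Krener1974}. The difficulty here is that the data contain no free
function: all the nonlinearity comes from the two multipliers of the QP.
The main new step is to use a multiplier as the input of a bilinear system.

{\bf Notation.} Smooth means $C^\infty$, and a closed manifold is compact
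and without boundary. The derivative of a map $\Phi$ is $\mathrm{d}\Phi$,
and $Xy$ is the derivative of a function $y$ along a vector field $X$. A
compact invariant set is {\it asymptotically stable} if it is Lyapunov
stable and attracts a neighborhood of itself. A zero of a smooth vector
field is {\it linearly unstable} if the Jacobian there has an eigenvalue
with positive real part.

\section{Quadratic Programs for Linear Systems with One Obstacle}

We consider the plant, CLF and CBF
\begin{align}
\dot x &= Ax+u, \qquad x,u\in\R^n, \label{eq:plant}\\
V(x) &= \tfrac12 x\T Px, \nonumber\\
h(x) &= \tfrac12\big((x-c)\T H(x-c)-1\big). \nonumber
\end{align}
The safe set is $\cC=\{h\ge0\}$. The obstacle is an ellipsoid, and it is a
unit ball when $H=I$.

\begin{definition}[Admissible data]
The data $(A,P,H,c)$ are {\it admissible} if $P\succ0$, $H\succ0$,
$A\T P+PA\prec0$ and $h(0)>0$.
\end{definition}

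Thus the origin is safe, and $V$ decreases along the drift, as is assumed
in \cite{Reis2024}. An equilibrium of the closed loop is {\it undesirable}
if it lies in $\cC\setminus\{0\}$.

\subsection{Quadratic Program Formulation}

The {\it gains} are constants $p,\gamma>0$ and a locally Lipschitz extended
class $\mathcal K_\infty$ function $\alpha$. The controller is
\begin{align}
(u^\star,w^\star)=\argmin_{(u,w)}\ &\norm{u}^2+pw^2 \label{eq:QP}\\
\text{s.t. }\ &\nabla V\T(Ax+u)+\gamma V\le w, \nonumber\\
&\nabla h\T(Ax+u)+\alpha(h)\ge0. \nonumber
\end{align}
For $x\ne c$ the constraints have independent gradients in $(u,w)$, so the
solution is locally Lipschitz \cite{Hager1979}. By the Karush-Kuhn-Tucker
(KKT) conditions, the closed-loop field is
\begin{equation}
\begin{aligned}
f_{cl}&=Ax-\mu\nabla V+\lambda\nabla h,\\
\mu&=p\max\{0,\nabla V\T f_{cl}+\gamma V\},
\end{aligned}
\label{eq:KKT}
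\end{equation}
where $\lambda\ge0$ and $\lambda(\nabla h\T f_{cl}+\alpha(h))=0$.

Treating both constraints as equalities gives
\begin{equation}
\begin{gathered}
\hat f=Ax-\hat\mu\nabla V+\hat\lambda\nabla h,\\
\hat\mu=p(\nabla V\T\hat f+\gamma V),\qquad
\nabla h\T\hat f=-\alpha(h).
\end{gathered}
\label{eq:active}
\end{equation}
This linear system for $(\hat\mu,\hat\lambda)$ is nonsingular for $x\ne c$,
since $(p^{-1}+\norm{\nabla V}^2)\norm{\nabla h}^2>(\nabla V\T\nabla h)^2$.
On the open set $\Omega=\{\hat\mu>0,\ \hat\lambda>0\}$ we have
$f_{cl}=\hat f$. The restriction of $\hat f$ to $\partial\cC$ is a smooth
tangent vector field $F_\partial$, the {\it boundary field}. If nearby
ellipsoids are identified by affine maps, then $F_\partial$ and the
restrictions of $\hat\mu,\hat\lambda$ to $\partial\cC$ depend continuously
on the data in the $C^\infty$ topology.

The {\it safety filter} is \eqref{eq:QP} without the CLF constraint. For it
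we use the same notation, with $\mu=\hat\mu=0$ and
$\Omega=\{\hat\lambda>0\}$.

The next lemma collects the facts that reduce the analysis to $F_\partial$.
Versions of (a) and (b) are known \cite{Reis2021,Tan2024,Reis2024}. A proof
is included in Appendix~\ref{proof0}.

\begin{lemma}
\label{lemma1}
For admissible data and the controller \eqref{eq:QP}:
\begin{enumerate}
\item[(a)] The origin is asymptotically stable. At every zero of
$F_\partial$, $\hat\mu=p\gamma V$ and $\hat\lambda\ne0$. The undesirable
equilibria are the zeros of $F_\partial$ with $\hat\lambda>0$.
\item[(b)] At a zero $x$ of $F_\partial$, let $\Pi$ be the orthogonal
projection onto $T_x\partial\cC$ and let $g=\Pi\nabla V$. On
$T_x\partial\cC$, the Jacobian $\cJ$ of $F_\partial$ satisfies
\begin{equation}
(I+pgg\T)\cJ=\Pi(A-\hat\mu P+\hat\lambda H)-p\gamma gg\T.
\label{eq:jacobian}
\end{equation}
\item[(c)] A compact subset of $\partial\cC\cap\Omega$ that is
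asymptotically stable for $F_\partial$ is asymptotically stable for
$f_{cl}$ in $\R^n$. This also holds for the safety filter.
\end{enumerate}
\end{lemma}

\section{Analysis of the closed-loop attractors}

We first treat a spherical obstacle in arbitrary dimension, and then ask
how small the dimension can be.

\subsection{Existence of attractors with prescribed dynamics}

The following is the main result. It is proved in Appendix~\ref{proof1}.

\begin{theorem}
\label{theorem1}
Let $X$ be a smooth vector field on a closed connected manifold $\cN$ of
dimension $d\ge1$. Let $r\ge1$ be an integer, and let $\cU$ be a
neighborhood of $X$ in the space of $C^r$ vector fields. Fix any gains
$p,\gamma,\alpha$. Then there exist a dimension $n$, admissible data with
$H=I$ and $P$ diagonal, a constant $\tau>0$ and a $C^{r+1}$ embedding
$\iota:\cN\to\partial\cC$ such that, under the controller \eqref{eq:QP}:
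\begin{enumerate}
\item[(i)] $\cM=\iota(\cN)$ is invariant and asymptotically stable in
$\R^n$;
\item[(ii)] $f_{cl}\circ\iota=\tau\,\mathrm{d}\iota\,Y$ for some $Y\in\cU$;
\item[(iii)] every undesirable equilibrium outside $\cM$ is unstable.
\end{enumerate}
For all sufficiently close data $(A,P,H,c)$, properties (i)--(iii) hold
with a nearby embedding.
\end{theorem}

By (i), an open set of strictly safe initial states converges to $\cM$
instead of the origin. If $X$ is structurally stable and $\cU$ is small,
the flow on $\cM$ is topologically equivalent to that of $X$.

\begin{corollary}
\label{corollary1}
For any gains, each of the following occurs, in some dimension, on an open
set of admissible data that contains data with $H=I$.
\begin{enumerate}
\item[(a)] There are exactly $j$ asymptotically stable undesirable
equilibria, where $j\ge1$ is prescribed.
\item[(b)] The origin is the only stable equilibrium in $\cC$, and there is
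an asymptotically stable periodic orbit.
\item[(c)] The origin is the only stable equilibrium in $\cC$, and there is
an asymptotically stable manifold on which the flow is topologically
equivalent to a prescribed smooth Anosov flow on a closed connected
manifold.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $\dot\theta=\sin(j\theta)$ on the circle. Every $C^1$-close
field has $j$ sinks, $j$ sources and no other zeros. The sinks are
asymptotically stable in $\R^n$, because an attractor of the flow
restricted to an attractor is an attractor \cite[Ch.~II]{Conley1978}. All
other undesirable equilibria are unstable by (iii). For (b), take
$\dot\theta=1$. For (c), use that Anosov flows have no zeros and are
structurally stable \cite{Katok1995}.
\end{proof}

In (b) and (c) the CLF is compatible in the sense of \cite{Reis2024}. The
geodesic flow of a closed hyperbolic surface gives a chaotic instance of
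(c).

\begin{remark}
The drift is essential. Suppose that $A$ is symmetric, as for the
integrator, and put $\mathcal E=\frac12p\gamma V^2-\frac12x\T Ax$. On
$\cC$, \eqref{eq:KKT} gives
\[
\dot{\mathcal E}+\norm{\dot x}^2
=-p\max\{\dot V,-\gamma V\}\dot V-\lambda\alpha(h)\le0 .
\]
Every bounded safe trajectory then approaches the set of equilibria.
\end{remark}

\begin{remark}
In Theorem~\ref{theorem1} the plant and the CLF depend on $X$, $\cU$ and
the gains. We give no bound on $n$ or on the condition number of $P$. No
bound on $n$ in terms of $d$ alone is possible. Indeed, the pairs
$(x,\hat\lambda)$ at the zeros of $F_\partial$ are the solutions of $n+1$
polynomial equations of degree at most three. The number of isolated ones
is therefore bounded in terms of $n$ \cite{Milnor1964}, whereas $d=1$ in
Corollary~\ref{corollary1}(a).
\end{remark}

\subsection{Safety filters and attractors in low dimension}

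With an ellipsoidal obstacle, the CBF multiplier alone can generate the
dynamics. By a {\it Lorenz attractor on $\partial\cC$} we mean a compact
subset of $\partial\cC\cap\Omega$ that is asymptotically stable in $\R^n$
and is the maximal invariant set of a trapping region in which $F_\partial$
satisfies the conditions of the geometric Lorenz model of \cite{ABS1982}.

\begin{theorem}
\label{theorem2}
Allow any diagonal $H\succ0$, and fix any gains.
\begin{enumerate}
\item[(a)] For every $\cN,X,r,\cU$ as in Theorem~\ref{theorem1}, there are
admissible data for which the safety filter has properties (i) and (ii)
with $\tau=1$.
\item[(b)] For the safety filter, and also for \eqref{eq:QP}, there are
admissible data with $n=3$ and an asymptotically stable periodic orbit in
$\partial\cC$, and admissible data with $n=4$ and a Lorenz attractor on
$\partial\cC$. Both persist under small changes of the data.
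\item[(c)] These dimensions are minimal. For either controller and any
admissible data, $\partial\cC$ contains no periodic orbit if $n\le2$. If
$n\le3$, every recurrent orbit contained in $\partial\cC$ is an equilibrium
or is periodic.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{proof2}. The Lorenz case relies on the
computer-assisted theorem of \cite{CTZ2018}. Part (c) says nothing about
orbits that leave $\partial\cC$.

\section{Attractors under Lyapunov Shaping}

The controller of \cite[Theorem~3]{Reis2021} rotates a reference CLF $V_r$.
It uses $V(x,Q)=V_r(Qx)$, where $Q\in SO(n)$, $\dot Q=Q\hat\omega$, and
$\hat\omega$ is the skew-symmetric matrix of a virtual input $\omega$.
Write $\mathcal P_a=\norm a^2I-aa\T$. For the plant \eqref{eq:plant}, the
controller measures collinearity by
\begin{align*}
\cD(x,Q)&=\tfrac12\nabla_xV\T(\mathcal P_{Ax}+\mathcal P_{\nabla h})
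\nabla_xV,\\
h_\cD(x,Q)&=\sigma(h(x))\,(\cD(x,Q)-\epsilon_\cD),
\end{align*}
where $\epsilon_\cD>0$ and $\sigma\ge0$ is smooth with $\sigma(0)>0$. With
a linear gain $\beta$ in the additional constraint, it solves
\begin{align}
\min_{(u,\omega,w)}\ &\norm u^2+q\norm\omega^2+pw^2 \label{eq:shaping}\\
\text{s.t. }\ &\dot V+\gamma V\le w,\qquad \dot h+\alpha(h)\ge0,\nonumber\\
&\dot h_\cD+\beta h_\cD\ge0. \nonumber
\end{align}
The last constraint keeps the state away from the collinear configurations
associated with boundary equilibria. A periodic orbit need not come near
them.

\begin{theorem}
\label{theorem3}
There are a Hurwitz matrix $A\in\R^{3\times3}$ and an ellipsoidal obstacle
with $h(0)>0$ that have the following property. Fix any smooth $V_r$ with
$\nabla V_r\ne0$ off the origin, and any $q>0$, $\gamma$, $\alpha$,
$\sigma$. If $\epsilon_\cD$ and $p$ are small enough and $\beta$ is large
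enough, there is a compact set $K\subset\cC\setminus\{0\}$ with nonempty
interior such that $K\times SO(3)$ is forward invariant under
\eqref{eq:shaping}. On this set $h_\cD>0$, and along every trajectory in it
$x(t)$ has no limit.
\end{theorem}

The proof is in Appendix~\ref{proof3}. The result does not contradict
\cite{Reis2021}, where safety and the absence of boundary equilibria are
asserted. It shows that these properties do not give convergence, even from
almost every initial state.

\section{Examples}
\label{sec:examples}

The examples behind Theorem~\ref{theorem2}(b) come from vector fields of
the form
\begin{equation}
F(z)=M_0z+b_0-(\ell\T z)Dz .
\label{eq:form}
\end{equation}

{\it A limit cycle.} The planar system
\begin{equation}
\dot z_1=az_1-z_2+(z_1-z_2)z_1,\qquad \dot z_2=z_1
\label{eq:hopf}
\end{equation}
has this form with $\ell\T z=z_2-z_1$ and $D=\diag(1,0)$. At $a=0$ it
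undergoes a Hopf bifurcation, whose cubic coefficient is $-1/8$ by
\cite[(3.4.11)]{GH1983}. It thus has a small hyperbolic stable cycle for
small $a>0$. Appendix~\ref{proof2} turns it into the safety filter with
$c=(2,0,0)$, $H=\diag(1,1,\delta)$ and
\[
A=\begin{bmatrix}
-1&-1/\varepsilon&1/\varepsilon\\ 0&a-3&-1\\ 0&1&-3\delta
\end{bmatrix},
\]
where $a$, then $\delta$, then $\varepsilon$ are taken small and positive.

{\it A Lorenz attractor.} The Shimizu--Morioka system
\begin{equation}
\begin{gathered}
\dot z_1=z_2,\qquad \dot z_2=z_1-a_1z_2-z_1z_3,\\
\dot z_3=-a_2z_3+z_1^2
\end{gathered}
\label{eq:SM}
\end{equation}
has the form \eqref{eq:form} with $\ell\T z=z_1$ and $Dz=(0,z_3,-z_1)$.
Capi\'nski, Turaev and Zgliczy\'nski \cite{CTZ2018} proved that it has a
Lorenz attractor, in the sense of the geometric model of \cite{ABS1982},
for an open set of $(a_1,a_2)$. The conditions of that model concern a
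compact trapping region, and they persist under small smooth perturbations
of the field there.

\section{CONCLUSIONS}

A stable linear plant, a quadratic CLF and one spherical obstacle suffice
for the CLF-CBF QP to produce an attracting approximate copy of any smooth
flow on a closed connected manifold, up to the time scale, provided that
the dimension of the plant may grow. When that flow has no rest points, all
undesirable equilibria can be made unstable. A proof of convergence for
this controller therefore cannot rest on the stability of equilibria alone.
It remains open how $n$ must grow with the accuracy, and what the least
dimensions in Theorem~\ref{theorem2} are when $H=I$.

\section{APPENDIX}

\subsection{Proof of Lemma \ref{lemma1}}
\label{proof0}

(a) Since $f_{cl}(0)=0$ and $\alpha(h(0))>0$, we have $\lambda=0$ near the
origin. There $\dot V=x\T PAx-\mu\norm{Px}^2<0$ for $x\ne0$.

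At an undesirable equilibrium, \eqref{eq:KKT} gives $\mu=p\gamma V>0$. If
$\lambda$ were zero, then $x\T PAx=\mu\norm{Px}^2>0$, which is impossible.
Hence $\lambda>0$, so $h=0$ and \eqref{eq:active} holds. At a zero of
$F_\partial$, the same computation gives $\hat\mu=p\gamma V$ and
$\hat\lambda\ne0$. If $\hat\lambda>0$, this zero lies in $\Omega$ and is an
equilibrium.

(b) Differentiate \eqref{eq:active} along $\xi\in T_x\partial\cC$. Since
$F_\partial(x)=0$, the vector $\cJ\xi$ is tangent, and
$\mathrm d\hat\mu\,\xi=p(g\T\cJ\xi+\gamma g\T\xi)$. Moreover
$\cJ\xi=\Pi(A-\hat\mu P+\hat\lambda H)\xi-(\mathrm d\hat\mu\,\xi)g$. These
two identities give \eqref{eq:jacobian}.

(c) Let $W$ be a smooth Lyapunov function of the set for $F_\partial$
\cite{Wilson1969}, extended to be constant on rays from $c$. Fix $a_0>0$
such that $\{W\le a_0\}\cap\partial\cC$ is a compact subset of $\Omega$.
Let $0<a<a_0$. By continuity, for all small $\delta>0$ the set
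$\{W\le a_0,|h|\le\delta\}$ lies in $\Omega$, and $\dot W<0$ on its part
where $W\ge a$. In $\Omega$ we have $\dot h=-\alpha(h)$. The sets
$\{W\le a,|h|\le\delta\}$ are therefore arbitrarily small forward invariant
neighborhoods. A trajectory in one of them has $h\to0$, so it eventually
enters each of the others. \qed

\subsection{Proof of Theorem \ref{theorem1}}
\label{proof1}

Fix a Riemannian metric on $\cN$, and shrink $\cU$ so that it is open and
bounded in $C^1$. There is then $\nu>0$ such that the flow of every
$Y\in\cU$ satisfies $\norm{\mathrm d\varphi_Y^t}\le e^{\nu|t|}$. Replacing
$(X,\cU)$ by $(\tau X,\tau\cU)$ replaces $\nu$ by $\tau\nu$. So we may
assume that
\begin{equation}
\kappa:=(r+2)\nu\le\gamma,
\label{eq:kappa}
\end{equation}
and prove the theorem with $\tau=1$.

For a smooth vector field $F$ and a compact set $K$, consider the following
properties.
\begin{enumerate}
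\item[(R1)] There are a $C^{r+1}$ embedding $\iota:\cN\to\inte K$ and
$Y\in\cU$ with $F\circ\iota=\mathrm d\iota\,Y$. We write $\cM=\iota(\cN)$.
\item[(R2)] On the normal (quotient) bundle of $\cM$, the linearized flow
has norm at most $Ce^{-\kappa't}$ for $t\ge0$, for some $C$ and some
$\kappa'>(r+1)\nu$.
\item[(R3)] Every zero of $F$ in $K\setminus\cM$ is linearly unstable.
\end{enumerate}
If all three hold, we say that $F$ {\it realizes $\cU$ on $K$}. The symbol
$\cM$ always denotes the manifold of the field under discussion.

Under (R1) and (R2), $\cM$ is $(r+1)$-normally hyperbolic with no unstable
normal directions. We use the persistence theorem \cite{Fenichel1971},
\cite[Theorem~4.1]{HPS1977} in the following form. The manifold $\cM$ is
asymptotically stable. It has a compact neighborhood $O$ such that, if
smooth fields $F'$ tend to $F$ in $C^{r+1}(O)$, then eventually the maximal
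$F'$-invariant subset of $O$ is a manifold $\iota'(\cN)$, with
$\iota'\to\iota$ in $C^{r+1}$.

\begin{lemma}
\label{lemma2}
Properties (R1) and (R2) together persist under smooth perturbations that
are small in $C^{r+1}(K)$. So does the property of realizing $\cU$ on $K$.
\end{lemma}

\begin{proof}
The pullback of $F'$ by $\iota'$ tends to $Y$ in $C^r$, which gives (R1).
Property (R2) is equivalent to the normal linearized flow having norm less
than $e^{-(r+1)\nu T}$ at a single time $T>0$, and this condition is open.
The zeros of $F'$ in $O$ lie on $\iota'(\cN)$. Those in $K\setminus O$
accumulate only at zeros of $F$ in $K\setminus\inte O$. Under (R3) they are
eventually linearly unstable, by continuity of eigenvalues.
\end{proof}

We also use a consequence of variation of constants. If a linear system
with bounded coefficients is block triangular, and its diagonal blocks
decay uniformly at rate $\kappa'$, then it decays at every smaller rate.

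Steps 1--3 realize $\cU$ by a bilinear system with one input. Steps 4 and 5
generate this input by a CLF multiplier. Steps 6 and 7 place the result on
a sphere.

\step{Step 1: One observable.}
Perturb $X$ within $\cU$ so that it has finitely many zeros, at each of
which $\mathrm dX$ has simple nonzero eigenvalues. Let $k=2d+1$. We claim
that, for some smooth function $y$,
\[
\Phi_y=(y,Xy,\dots,X^{k-1}y):\cN\to\R^k
\]
is an embedding. This is a form of Takens' theorem \cite{Takens1981}, and
we include the argument.

At a zero of $X$ we have $\mathrm d(X^iy)=\mathrm dy\,(\mathrm dX)^i$.
Choose $y$ with distinct values at the zeros, and with
$(\mathrm dX,\mathrm dy)$ observable at each of them. Then $\Phi_y$ embeds
a compact neighborhood $B$ of the zero set, and this remains true after
small perturbations of $y$. If $X$ has no zeros, let $B=\emptyset$.

Let $Z$ be a manifold with $\dim Z<k$, and let $Z_0\subset Z$ be compact.
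Let $y\mapsto G_y\in C^\infty(Z,\R^k)$ be linear, with $y\mapsto G_y(z)$
onto $\R^k$ for each $z\in Z_0$. Then an arbitrarily small perturbation of
$y$ makes $G_y$ nowhere zero on $Z_0$. Indeed, by compactness,
surjectivity holds on a neighborhood $Z'$ of $Z_0$ within a
finite-dimensional space $\mathcal F$ of functions. The pairs
$(y',z)\in\mathcal F\times Z'$ with $G_{y+y'}(z)=0$ form a manifold of
dimension less than $\dim\mathcal F$. Its projection to $\mathcal F$ has
measure zero.

Apply this first to $G_y=\mathrm d\Phi_y$, with $Z$ the unit tangent bundle
and $Z_0$ its part over $\cN\setminus\inte B$. To check surjectivity, take
local coordinates $(t,s)$ centered at the base point, with $X=\partial_t$,
and let $(a_t,a_s)$ be the tangent vector. For $0\le i<k$, use cutoffs of
$(a_s\T s)t^i$ if $a_s\ne0$, and of $t^{i+1}$ otherwise. Their images are
nonzero multiples of the basis vectors of $\R^k$.

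Thus we may assume that $\Phi_y$ is an immersion. For some $\delta>0$, it
and all $C^1$-close maps separate distinct points at distance less than
$\delta$. Now take $Z=\cN\times\cN$ and
$G_y(\theta,\theta')=\Phi_y(\theta)-\Phi_y(\theta')$. Let $Z_0$ consist of
the pairs at distance at least $\delta$ with $\theta\notin\inte B$. Cutoffs
of $t^i$ supported near $\theta$ give surjectivity. One more small
perturbation makes $\Phi_y$ injective, which proves the claim.

\step{Step 2: A scalar polynomial equation.}
Let $J\xi=(\xi_2,\dots,\xi_k,0)$, and let $e_k$ be the last basis vector of
$\R^k$. Choose a smooth, compactly supported $\psi$ with
$\psi\circ\Phi_y=X^ky$. Then
\[
F_0(\xi)=J\xi+e_k\psi(\xi)
\]
satisfies (R1) with $\iota=\Phi_y$ and $Y=X$. We modify $\psi$ off $\cM$ to
obtain (R2).

Let $\varphi^t$ be the flow of $F_0$. For $\xi\in\cM$, let $\pi_\xi$ be the
orthogonal projection onto $(T_\xi\cM)^\perp$. Let $\Psi^t$ be the induced
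linear flow on these normal spaces. With $\rho(t)=(1-t)e^{-2\kappa t}$, put
\begin{align*}
b_\xi(t)&=\pi_\xi\,\mathrm d\varphi^t(\xi)^{-1}e_k,\\
W(\xi)&=\int_0^1\rho(t)\,b_\xi(t)b_\xi(t)\T dt .
\end{align*}
The operator $W(\xi)$ is positive definite on the normal space. Indeed, let
a normal vector $\eta_0$ be orthogonal to $b_\xi(t)$ for all $t\in[0,1]$,
and put $\eta\T=\eta_0\T\mathrm d\varphi^t(\xi)^{-1}$. Then $\eta\T e_k=0$,
so $\dot\eta\T=-\eta\T(J+e_k\nabla\psi\T)=-\eta\T J$. Repeated
differentiation gives $\eta\T J^ie_k=0$ for all $i$, whence $\eta_0=0$.

Using a tubular neighborhood, add to $\psi$ a smooth function that vanishes
on $\cM$ and has differential $-(\pi_\xi e_k)\T W(\xi)^{-1}\pi_\xi$ at each
$\xi\in\cM$. The flow on $\cM$ does not change. Fix $\xi$, abbreviate
$b=b_\xi$, and note that
\begin{gather*}
W(\varphi^t\xi)=\Psi^t\Gamma(t)(\Psi^t)\T,\\
\Gamma(t)=\int_t^{t+1}\rho(s-t)\,b(s)b(s)\T ds .
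\end{gather*}
Write a normal variation of the new field as $\Psi^tz(t)$. Then
$\dot z=-bb\T\Gamma^{-1}z$. Since $\rho(0)=1$, $\rho(1)=0$ and
$\rho'\le-2\kappa\rho$, we have $\dot\Gamma\succeq-bb\T+2\kappa\Gamma$.
Therefore
\[
\tfrac{d}{dt}\,z\T\Gamma^{-1}z
\le-(b\T\Gamma^{-1}z)^2-2\kappa\,z\T\Gamma^{-1}z .
\]
The quantity $z\T\Gamma^{-1}z$ is the squared length of the variation in
the metric $W^{-1}$. As $\cM$ is compact, (R2) holds with $\kappa'=\kappa$.

Choose $a\in\R^k$ such that $S=J-e_ka\T$ has the single eigenvalue
$-\kappa$. Then $F_0=S\xi+e_kR_0(\xi)$ with $R_0=\psi+a\T\xi$. Fix
$L>\max_\cM|R_0|$. Fix a closed ball $K_1$ whose interior contains $\cM$
and the points $-vS^{-1}e_k$ with $|v|\le9L$.

Since $\cM$ is asymptotically stable, the zeros of $F_0$ in
$K_1\setminus\cM$ form a compact set. Let $\chi$ be a smooth function equal
to $1$ near this set and to $0$ near $\cM$, and add $C\chi(\xi)\xi_k$ to
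$R_0$. The zeros do not change, because $\xi_k=0$ at every zero of the old
or the new field. At the zeros in $K_1\setminus\cM$, the trace of the
Jacobian increases by $C$. So (R3) holds for large $C$.

Finally, approximate $R_0$ in $C^{r+1}(K_1)$ by a polynomial $R$. By
Lemma~\ref{lemma2}, the field $F_1=S\xi+e_kR(\xi)$ realizes $\cU$ on $K_1$,
with $|R|<L$ on $\cM$.

\step{Step 3: A bilinear system.}
Let $m\ge\max\{2,\deg R\}$. Let $\Theta_i(\xi)$ list the monomials of
degree $i$, with $\Theta_1=\xi$, and put
$\Theta=(\Theta_1,\dots,\Theta_m)$. For every scalar $v$ and $i\ge2$,
\[
\mathrm d\Theta_i\,(S\xi+e_kv)=M_i\Theta_i+vN_i\Theta_{i-1},
\]
where $M_i,N_i$ are constant and $M_i$ has the single eigenvalue
$-i\kappa$. Hence $\mathrm d\Theta\,(S\xi+e_kv)=M\Theta+v(b-D\Theta)$,
where $M=\diag(S,M_2,\dots,M_m)$, $b=(e_k,0,\dots,0)$, and $D$ is strictly
block lower triangular. Write $R=\Lambda\circ\Theta$ with an affine
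function $\Lambda(z)=\ell_0+\ell\T z$, and define
\begin{equation}
F_2(z)=Mz+\Lambda(z)(b-Dz).
\label{eq:F2}
\end{equation}
In the coordinates $\xi=z_1$ and $E_i=z_i-\Theta_i(z_1)$, with $E_1=0$,
this field reads
\begin{align*}
\dot\xi&=F_1(\xi)+e_k\ell\T E,\\
\dot E_i&=M_iE_i+\Lambda N_iE_{i-1},\qquad 2\le i\le m.
\end{align*}
The set $\{E=0\}$ is invariant and carries $F_1$. It contains all zeros of
$F_2$, by induction on $i$. The linearization along it is block triangular,
with diagonal blocks $\mathrm dF_1,M_2,\dots,M_m$. With
$K_2=\{\xi\in K_1,\norm E\le1\}$ we obtain:
\begin{enumerate}
\item[(B1)] $F_2$ realizes $\cU$ on $K_2$, and $|\Lambda|<L$ on $\cM$.
\item[(B2)] For $|v|\le9L$, the matrix $M-vD$ is invertible, and the
solution of $Mz+v(b-Dz)=0$ lies in $\inte K_2$.
\end{enumerate}
In (B2) the solution is $\Theta(-vS^{-1}e_k)$.

Both properties survive the replacement of $D$ by
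$D+\delta_1\diag(1,2,3,\dots)$ with $\delta_1>0$ small. The new matrix is
triangular with distinct positive eigenvalues. After a linear change of
coordinates, we may thus assume that (B1) and (B2) hold with $D$ {\it
diagonal and positive definite}.

\step{Step 4: The CLF multiplier as input.}
Say that a field is {\it of CLF type} if it has the form
\begin{equation}
F(\zeta)=\bar M\zeta+\bar b-v\nabla U,\qquad v=\nabla U\T F+\gamma U,
\label{eq:type}
\end{equation}
where $U$ is a quadratic polynomial with a diagonal, positive definite
Hessian. Explicitly,
\begin{equation}
v(\zeta)=\frac{\nabla U\T(\bar M\zeta+\bar b)+\gamma U}
{1+\norm{\nabla U}^2}.
\label{eq:v}
\end{equation}
The zeros of such a field form a compact set. Indeed, they satisfy
$\bar M\zeta+\bar b=\gamma U\nabla U$, and the norm of the right side grows
cubically.

Add a scalar state $s$, and for $\delta_2>0$ consider
\begin{equation}
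\begin{aligned}
\dot s&=-\gamma s+2\Lambda(z)-v(1+\delta_2s),\\
\dot z&=Mz+v(b-Dz),\qquad v=\dot U+\gamma U,
\end{aligned}
\label{eq:F3}
\end{equation}
where $U=s+\delta_2U_1$ and
\[
U_1=\tfrac12s^2+\tfrac12(z-D^{-1}b)\T D(z-D^{-1}b).
\]
In the coordinates $\zeta=(s,\sqrt{\delta_2}\,(z-D^{-1}b))$, this is a
field $F_3$ of CLF type. In the coordinates $(s,z)$, the equation for $v$
reads
\[
(2+\delta_2s)v=2\Lambda(z)+\delta_2(\dot U_1+\gamma U_1).
\]
Here $\dot U_1$ is affine in $v$, with coefficients polynomial in
$(s,z,\delta_2)$. So $v\to\Lambda$ in $C^\infty$ on compact sets as
$\delta_2\to0$, and \eqref{eq:F3} tends to
\begin{equation}
\dot s=-\gamma s+\Lambda(z),\qquad \dot z=F_2(z).
\label{eq:limit}
\end{equation}

Let $\varphi^t$ now be the flow of $F_2$ on its manifold $\cM$. The graph
over $\cM$ of
\[
s(z)=\int_0^\infty e^{-\gamma t}\Lambda(\varphi^{-t}z)\,dt
\]
is invariant under \eqref{eq:limit}. By the chain rule, the derivatives of
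$\varphi^{-t}$ of order $i\le r+1$ are $O(e^{i\nu't})$ for every
$\nu'>\nu$. By \eqref{eq:kappa}, the graph is therefore $C^{r+1}$. In its
normal bundle, the direction $\partial_s$ is invariant and contracts at
rate $\gamma$, and the quotient by this direction is the normal bundle of
$\cM$. A zero of \eqref{eq:limit} has $F_2(z)=0$ and $s=\Lambda(z)/\gamma$.
It lies on the graph if $z\in\cM$, and it is linearly unstable if
$z\in K_2\setminus\cM$. Thus \eqref{eq:limit} realizes $\cU$ on
\[
K_3=[-\bar s,\bar s]\times K_2,\qquad
\bar s=\tfrac2\gamma\big(2\max_{K_2}|\Lambda|+9L\big).
\]

Fix $\delta_2\le\gamma/(18L)$ so small that $F_3$ also realizes $\cU$ on
$K_3$, with $|v|<L$ on its manifold. Consider any zero of $F_3$ with
$|v|\le9L$. By (B2) it has $z\in K_2$. Since
$(\gamma+\delta_2v)s=2\Lambda(z)-v$, it lies in $K_3$. Hence every zero of
$F_3$ outside $\cM$ with $|v|\le9L$ is linearly unstable.

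\step{Step 5: Destabilizing the other zeros.}
Choose $L'\ge9L$ such that $|v|\le L'$ at all zeros of $F_3$. Add a state
$\eta\in\mathbb C^2\cong\R^4$ with $\dot\eta=T(v)\eta$, where
\[
T(v)=\begin{bmatrix}
-2\kappa-\delta_3v&\kappa\\ \mathrm i\kappa v/L&-2\kappa-2\delta_3v
\end{bmatrix}=:M_e-vD_e .
\]
For real $v$, the imaginary part of $\det T(v)$ is $-\kappa^2v/L$, and
$\det T(0)=4\kappa^2$. So $T(v)$ is always invertible. For $|v|\le L$,
\[
\operatorname{Re}\,\eta^*T(v)\eta\le-(\kappa-2\delta_3L)\norm\eta^2 .
\]
If $\delta_3=0$, one eigenvalue of $T(v)$ has real part
$\kappa(\sqrt{|v|/(2L)}-2)$, which is positive for $|v|\ge9L$. Fix
$0<\delta_3<\nu/(2L)$ so small that $T(v)$ has an eigenvalue with positive
real part whenever $9L\le|v|\le L'$.

The matrix $D_e$ has the distinct eigenvalues $\delta_3$ and $2\delta_3$.
In suitable real coordinates $\eta'$ it becomes
$D_e'=\delta_3\diag(1,1,2,2)$. Add $\frac12(\eta')\T D_e'\eta'$ to $U$, and
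define $v$ by \eqref{eq:type} for the enlarged system. This gives a field
$F_4$ of CLF type. By \eqref{eq:v}, the function $v$ has changed by
$O(\norm\eta^2)$. So $\{\eta=0\}$ is invariant and carries $F_3$, and the
linearization along it is $\diag(\mathrm dF_3,T(v))$. All zeros of $F_4$
have $\eta=0$, since $T(v)$ is invertible.

It follows that $F_4$ satisfies (R1) and (R2), and that {\it all} its zeros
outside $\cM$ are linearly unstable. That is, $F_4$ realizes $\cU$ on every
sufficiently large closed ball.

\step{Step 6: The plant, the CLF and the ball.}
Write $F_4$ in the form \eqref{eq:type}, and translate $\zeta$ so that
$U=U_0+\frac12\zeta\T\Delta\zeta$, with $\Delta\succ0$ diagonal. For
$p_0>0$, put $v_0=\gamma(\frac92p_0-U_0)$. Fix $p_0$ so large that
$\bar\mu:=v+v_0$ is positive on $\cM$. With $M'=\bar M+v_0\Delta$, we have
\begin{equation}
\begin{aligned}
F_4&=M'\zeta+\bar b-\bar\mu\Delta\zeta,\\
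\bar\mu&=\zeta\T\Delta F_4+\tfrac\gamma2(9p_0+\zeta\T\Delta\zeta).
\end{aligned}
\label{eq:F4}
\end{equation}
Fix $\lambda_0>0$ with $\Delta M'+(M')\T\Delta\prec2\lambda_0\Delta$. For
$\varepsilon>0$, define
\begin{equation}
\begin{aligned}
A&=\diag(-\lambda_0/3,\ M'-\lambda_0I),\\
P&=p^{-1/2}\diag(\varepsilon p_0,\ \Delta/\varepsilon),\\
c&=(2,\ -\varepsilon\bar b/\lambda_0),\qquad H=I.
\end{aligned}
\label{eq:data}
\end{equation}
These data are admissible, and $P$ is diagonal.

Write $x=(x_0,\varepsilon\zeta)$, $y_0=x_0-2$,
$\tilde\zeta=\zeta+\bar b/\lambda_0$ and
$\hat\mu=p^{1/2}\varepsilon\tilde\mu$. The sphere $\partial\cC$ is
$y_0^2+\varepsilon^2\norm{\tilde\zeta}^2=1$. On it, \eqref{eq:active}
becomes
\begin{align}
\dot x_0&=-(\lambda_0/3+\varepsilon^2p_0\tilde\mu)x_0+\hat\lambda y_0,
\label{eq:x0}\\
\dot\zeta&=(M'-\lambda_0I)\zeta-\tilde\mu\Delta\zeta
+\hat\lambda\tilde\zeta, \label{eq:zeta}\\
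\tilde\mu&=p_0x_0\dot x_0+\zeta\T\Delta\dot\zeta
+\tfrac\gamma2(p_0x_0^2+\zeta\T\Delta\zeta), \label{eq:mu}\\
0&=y_0\dot x_0+\varepsilon^2\tilde\zeta\T\dot\zeta. \label{eq:tangent}
\end{align}
Use $\zeta$ as a coordinate on the hemisphere $y_0>0$. After substitution,
\eqref{eq:mu} and \eqref{eq:tangent} are linear equations for
$(\tilde\mu,\hat\lambda)$. For $\zeta$ in any fixed ball, their
coefficients are smooth in $(\zeta,\varepsilon)$ near $\varepsilon=0$.

At $\varepsilon=0$ we have $y_0=1$ and $x_0=3$. Then \eqref{eq:tangent}
reads $\dot x_0=\hat\lambda-\lambda_0=0$, and
\eqref{eq:zeta}--\eqref{eq:mu} reduce to \eqref{eq:F4}. The linear system
is triangular there, with diagonal entries $1$ and
$1+\norm{\Delta\zeta}^2$, so it is nonsingular. Consequently, as
$\varepsilon\to0$,
\begin{equation}
F_\partial\to F_4,\qquad \tilde\mu\to\bar\mu,\qquad
\hat\lambda\to\lambda_0
\label{eq:convergence}
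\end{equation}
in $C^\infty$ on every ball of the coordinate $\zeta$.

By Lemma~\ref{lemma2}, for small $\varepsilon$ the field $F_\partial$
satisfies (R1) and (R2) on a manifold $\cM_\varepsilon$. This manifold lies
in $\Omega$ by \eqref{eq:convergence}. Together with Lemma~\ref{lemma1}(c),
this proves (i) and (ii).

\step{Step 7: The remaining equilibria, and robustness.}
We claim that, for small $\varepsilon$, every undesirable equilibrium
outside $\cM_\varepsilon$ is linearly unstable for $F_\partial$. Suppose
not, and take a sequence of counterexamples with $\varepsilon\to0$. At each
of them $\hat\lambda>0$, $1\le x_0\le3$, and
\begin{equation}
\begin{aligned}
\tilde\mu&=\tfrac\gamma2(p_0x_0^2+\zeta\T\Delta\zeta),\\
\hat\lambda y_0&=(\lambda_0/3+\varepsilon^2p_0\tilde\mu)x_0 .
\end{aligned}
\label{eq:equilibrium}
\end{equation}
In particular $y_0>0$. A subsequence with bounded $\zeta$ would contradict
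Step~5, \eqref{eq:convergence} and Lemma~\ref{lemma2}. So
$\norm\zeta\to\infty$.

Then $\tilde\mu\to\infty$, while $\varepsilon^2\tilde\mu$ stays bounded
because $\varepsilon\zeta$ does. Multiplying \eqref{eq:zeta} by $\zeta\T$
gives
\[
\hat\lambda\big(\norm\zeta^2+O(\norm\zeta)\big)
=\tilde\mu\,\zeta\T\Delta\zeta+O(\norm\zeta^2).
\]
So $\hat\lambda/\tilde\mu$ stays between positive constants, and
$\hat\lambda\to\infty$. Now \eqref{eq:equilibrium} gives $y_0\to0$. Hence
$\varepsilon\norm\zeta\to1$, and
$\hat\mu=p^{1/2}\varepsilon\tilde\mu\to\infty$.

The equation $F_\partial=0$ gives $\hat\mu g=\Pi Ax$. The right side is
bounded, because $A$ does not depend on $\varepsilon$. Thus $g\to0$. The
matrices
\[
\Sigma=I-\hat\mu P/\hat\lambda
=I-(\tilde\mu/\hat\lambda)\diag(\varepsilon^2p_0,\Delta)
\]
are symmetric and bounded, so \eqref{eq:jacobian} yields
\[
\hat\lambda^{-1}\cJ\Pi=\Pi\Sigma\Pi+o(1).
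\]
Let $e_0$ be the unit vector of the $x_0$ axis. Since
$\Pi e_0=e_0-y_0(x-c)\to e_0$, we have $e_0\T\Pi\Sigma\Pi e_0\to1$. Along a
subsequence, $\hat\lambda^{-1}\cJ\Pi$ therefore converges to a symmetric
matrix with an eigenvalue at least $1$. So $\cJ$ eventually has an
eigenvalue with positive real part. This contradiction proves the claim.
Since $f_{cl}=F_\partial$ on $\partial\cC$ near every undesirable
equilibrium, (iii) follows.

Fix such an $\varepsilon$. By Lemma~\ref{lemma1}(a) and compactness, there
is $\delta>0$ such that $|\hat\lambda|>\delta$ at all zeros of
$F_\partial$. Then $F_\partial$ realizes $\cU$ on
$K=\{x\in\partial\cC:\hat\lambda\ge-\delta\}$. Nearby data are admissible,
and their boundary fields realize $\cU$ on $K$ by Lemma~\ref{lemma2}. Their
manifolds still lie in $\Omega$, and their undesirable equilibria still lie
in $K$. Hence (i)--(iii) persist. \qed

\subsection{Proof of Theorem \ref{theorem2}}
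\label{proof2}

\step{Approximation by the safety filter.}
Let $F$ have the form \eqref{eq:form} with $D\succ0$ diagonal, and let $K$
be a closed ball. Choose $\lambda_0$ so large that $M_*=M_0-\lambda_0D$ is
Hurwitz, that $\lambda_0>\ell\T z$ on $K$, and that
$a_0=(\lambda_0+\ell\T z_c)/3>0$, where $z_c=M_*^{-1}b_0$. Put
\[
A=\begin{bmatrix}-a_0&\ell\T/\varepsilon\\0&M_*\end{bmatrix},\quad
H=\diag(1,D),\quad c=(2,\varepsilon z_c).
\]
Then $A$ is Hurwitz and $h(0)>0$. Any Lyapunov matrix $P_1$ of $A$
completes these to admissible data. With $x=(x_0,\varepsilon(z+z_c))$ and
$y_0=x_0-2$, the boundary field of the filter is
\begin{align*}
\dot x_0&=-a_0x_0+\ell\T(z+z_c)+\hat\lambda y_0,\\
\dot z&=M_*z+b_0+\hat\lambda Dz .
\end{align*}
Here $y_0^2+\varepsilon^2z\T Dz=1$, and $\hat\lambda$ is determined by
$y_0\dot x_0+\varepsilon^2z\T D\dot z=0$. On the half $y_0>0$, as
$\varepsilon\to0$, we get $\hat\lambda\to\lambda_0-\ell\T z>0$ and
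$F_\partial\to F$ in $C^\infty(K)$.

\step{Passage to the QP.}
Fix $\varepsilon$. Denote the boundary field and the multiplier of the
filter by $F^0$ and $\lambda^0$, and let $V_1=\frac12x\T P_1x$. Choose
$\tau>0$ so small that $\tau\nabla V_1\T F^0+\gamma V_1>0$ on
$\partial\cC$. For the data $(\tau A,sP_1,H,c)$ with $s>0$, solving
\eqref{eq:active} on $\partial\cC$ gives
\[
\hat\mu=\frac{ps(\tau\nabla V_1\T F^0+\gamma V_1)}
{1+ps^2\norm{\Pi\nabla V_1}^2}>0 .
\]
As $s\to0$, we have $F_\partial\to\tau F^0$ and
$\hat\lambda\to\tau\lambda^0$ in $C^\infty(\partial\cC)$.

\step{Part (a).}
Steps 1--3 of Appendix~\ref{proof1} do not use the inequality in
\eqref{eq:kappa}, so they need no rescaling of time. The field
\eqref{eq:F2} has the form \eqref{eq:form}, with
$M_0=M+b\ell\T-\ell_0D$ and $b_0=\ell_0b$. Apply the approximation above,
Lemma~\ref{lemma2} and Lemma~\ref{lemma1}(c).

\step{Part (b).}
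In \eqref{eq:hopf}, replace $D$ by $\diag(1,\delta)$. In \eqref{eq:SM},
replace $D$ by $D+\delta\diag(1,2,3)$. The latter matrix is triangular in
the order $(z_1,z_3,z_2)$ and has distinct positive eigenvalues. A linear
change of coordinates makes it diagonal and preserves the form
\eqref{eq:form}. The hyperbolic cycle and the Lorenz trapping region of
Section~\ref{sec:examples} persist under small smooth perturbations. They
therefore survive for small $\delta$, then for small $\varepsilon$, and,
for the QP, for small $s$. They also survive small changes of the data.
They lie in $\Omega$, and the maximal invariant set of a trapping region is
asymptotically stable, so Lemma~\ref{lemma1}(c) applies.

\step{Part (c).}
For $n=1$ the boundary is finite. For $n=2$, a periodic orbit in
$\partial\cC$ would be the whole ellipse. At the minimizer of $V$ on the
closed obstacle, $\nabla V=-a\nabla h$ with $a>0$. There \eqref{eq:KKT}
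gives
\[
a\dot h=-x\T PAx+\mu\norm{\nabla V}^2+a\lambda\norm{\nabla h}^2>0,
\]
so no orbit contained in $\partial\cC$ passes through this point. For
$n\in\{2,3\}$, an orbit contained in $\partial\cC$ is an orbit of the
Lipschitz tangent field $\Pi f_{cl}$ on a circle or a two-sphere. There
every recurrent orbit is an equilibrium or is periodic, by the
Poincar\'e--Bendixson theorem. \qed

\subsection{Proof of Theorem \ref{theorem3}}
\label{proof3}

Take the three-dimensional safety filter of Theorem~\ref{theorem2}(b),
whose data do not depend on $\alpha$. Let $u^0$ be its input, and let
$f^0=Ax+u^0$. On its periodic orbit, $f^0=Ax+\lambda\nabla h$ is nonzero
and orthogonal to $\nabla h$. So $Ax$ and $\nabla h$ are linearly
independent there.

Let $W$ be a smooth Lyapunov function of the orbit in $\R^3$
\cite{Wilson1969}. Choose a small compact neighborhood $B=\{W\le a\}$ on
which $x\ne0$, $f^0\ne0$, $\sigma(h)>0$, and $Ax$ and $\nabla h$ are
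independent. The vector $\nabla_xV$ is nonzero, so it cannot be parallel to
both. Hence $\cD$ has a positive minimum $\cD_0$ on $B\times SO(3)$. For
all $\epsilon_\cD\le\cD_0/2$, the function $h_\cD$ has a common positive
lower bound on this set.

Let $(u,\omega,w)$ solve \eqref{eq:shaping} without its last constraint.
The two remaining constraints have independent gradients, so this solution
is locally Lipschitz. Let $w_0$ be the maximum of
$|\nabla_xV\T f^0+\gamma V|$ on $B\times SO(3)$. Then $(u^0,0,w_0)$ is
feasible. Since $u^0$ is the point of least norm in the half-space defined
by the CBF constraint, $\norm u^2\ge\norm{u^0}^2+\norm{u-u^0}^2$. Comparing
the costs gives
\begin{equation}
\norm{u-u^0}^2+q\norm\omega^2\le pw_0^2 .
\label{eq:close}
\end{equation}
Thus $\dot h_\cD$ is bounded on $B\times SO(3)$, uniformly for $p\le1$ and
$\epsilon_\cD\le\cD_0/2$. For large $\beta$ the last constraint holds
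strictly, and $(u,\omega,w)$ is the solution of \eqref{eq:shaping}.

For small $p$, \eqref{eq:close} gives $\dot W<0$ on
$\partial B\times SO(3)$. With the CBF constraint, this makes
$K\times SO(3)$ forward invariant, where $K=B\cap\cC$. The set $K$ has
nonempty interior. For small $p$ we also have
$\norm{\dot x-f^0(x)}\le\frac12\min_B\norm{f^0}$. If $x(t)$ converged to a
point $\bar x$, then $f^0(\bar x)\T\dot x$ would eventually exceed a
positive constant, which is impossible. \qed

\end{document}
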